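# Optimal Empirical Importance Weights on Digital Nets and the $L_2$–norm Discrepancy of the Sobol' Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract** Amaral, Allaire and Willcox observed that their optimal $L_2$–norm importance weights greatly reduce the discrepancy of pseudo-random samples but do much less for Sobol' points. This work asks whether such points are already optimal or are merely beyond repair by weights. The target is uniform, all nets and sequences are in base 2, and the dimension $d$ and quality parameter $t$ are fixed. For $d\ge3$, we prove that every digital $(t,m,d)$-net with $n=2^m$ equal weights has $L_2$–norm discrepancy $O(n^{-1}(\log n)^{(d-1)/2})$, the best order that any weighted point set can have. Optimal weights therefore gain at most a constant factor, and after a random digital shift this factor tends to one in probability. For $d\ge2$, the same method shows that every digital $(t,d)$-sequence, including the unscrambled Sobol' sequence, has discrepancy $O(n^{-1}(\log n)^{d/2})$, the optimal order for sequences. Planar nets are exceptional. Optimal weights bring the Hammersley net to the optimal order, but we construct a digital $(0,m,2)$-net whose discrepancy is at least of order $n^{-1}\log n$ under all real weights.

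**Keywords** importance weight · $L_2$–norm discrepancy · digital net · Sobol' sequence · Walsh function · quasi-Monte Carlo

## 1 Introduction

Suppose that an expensive model has been evaluated at $n$ points of the unit cube, and that only the weights attached to those points may still be changed. Amaral et al. (2017) choose the probability weights that bring the weighted empirical distribution function closest to the target in the $L_2$–norm. For a uniform target, they report the ratio $r$ of the optimized discrepancy to the equal-weight discrepancy. On pseudo-random samples, $r$ falls as $n$ grows. On randomized Sobol' points in several dimensions, it rises.

This work asks what lies behind the second observation. The points might leave nothing to gain, or they might have an excess discrepancy that weights cannot remove. We show that both situations occur among digital nets, and that the second occurs only in the plane. We first recall what is known.

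No set of $n$ points has $L_2$–norm discrepancy of smaller order than $n^{-1}(\log n)^{(d-1)/2}$ (Roth 1954), even with arbitrary real weights (see Hinrichs and Markhasin 2011). For the equally weighted initial segments of a sequence, the corresponding barrier is $n^{-1}(\log n)^{d/2}$ (Proinov 1986). Independent uniform points with positive weights come within a power of $\log n$ of these orders (Neumayer et al. 2026).

For general digital nets and sequences, the best upper bounds known to us are those inherited from the star discrepancy, namely $n^{-1}(\log n)^{d-1}$ and $n^{-1}(\log n)^d$ (Sobol' 1967, Niederreiter 1992). The logarithmic exponents are twice those of the lower bounds. The planar Hammersley net shows that this loss can be real (Halton and Zaremba 1969).

Previous approaches remove the loss by changing the points. The randomization approach attains Roth's order on average over digital shifts or scramblings (Chen 1983, Hickernell 1996, Dick and Pillichshammer 2005). The approach of Chen and Skriganov (2002) uses special nets, in a large prime base, whose duals contain no nonzero vector with few nonzero digits. The higher-order approach imposes stronger independence conditions on the generating matrices, and also yields optimal sequences (Dick and Pillichshammer 2014, Dick et al. 2017).

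We leave the points unchanged. For base 2, a uniform target, and fixed $d$ and $t$, we prove the following.

1. For $d\ge3$, every digital $(t,m,d)$-net attains Roth's order with equal weights. Hence $r$ is bounded away from zero (Theorem 1).
2. For $d\ge2$, every digital $(t,d)$-sequence attains Proinov's order (Theorem 2).
3. For $d\ge2$, every $(t,m,d)$-net, digital or not, is within a factor $O(\sqrt{\log n})$ of Roth's order (Theorem 3).
4. For $d\ge3$ and randomly shifted digital nets, $r$ tends to one in probability (Theorem 4).
5. For $d=2$, optimal weights bring the Hammersley net to Roth's order, while no real weights improve the order of a certain linear scrambling of it (Theorems 5 and 6).

Our proofs use the Walsh expansion over the dual net, as do Chen and Skriganov (2002) and Dick and Pillichshammer (2014). The cross terms in that expansion come from dual vectors with at most two nonzero digits in each coordinate. Those works exclude such vectors or make their contribution small by construction. The new step is to count them: locally, such a vector is essentially determined by one of its coordinates. The closest result that we know is that of Levin (2018), who obtained the optimal order for the Halton sequence in dimension at least two by means of linear forms in $p$-adic logarithms.

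Section 2 fixes notation, and Section 3 develops the expansion and the counting estimates. Section 4 treats equal weights. Section 5 analyzes the optimal weights on randomized nets, and Section 6 presents the two planar examples. Section 7 concludes.

## 2 Problem Statement

This section defines the ratio $r$, states the known lower bounds, and describes the samples under study. We write $A\ll B$ or $A=O(B)$ if $|A|\le cB$, where $c$ depends only on $d$ and on any parameters shown as subscripts. We write $A\asymp B$ if $A\ll B\ll A$. Norms and inner products are those of $L_2([0,1]^d)$.

For samples $\mathbf x^1,\dots,\mathbf x^n\in[0,1]^d$, $n\ge2$, and weights $\mathbf w\in\mathbb R^n$, let

$$
\Delta_{\mathbf w}(\mathbf y)=\sum_{i=1}^n w_i\,\mathbb I(\mathbf x^i\le\mathbf y)-n\,y_1\cdots y_d. \tag{1}
$$

We omit the subscript when all $w_i=1$, so that $\|\Delta\|/n$ is the usual $L_2$–norm discrepancy. The optimal weights and the ratio of Amaral et al. (2017) are

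$$
\hat{\mathbf w}\in\arg\min\Big\{\|\Delta_{\mathbf w}\| : w_i\ge0,\ \sum_i w_i=n\Big\},
\qquad r=\frac{\|\Delta_{\hat{\mathbf w}}\|}{\|\Delta\|}. \tag{2}
$$

The weighted form of Roth's theorem states that, for all samples and all real weights,

$$
\|\Delta_{\mathbf w}\|\gg(\log n)^{(d-1)/2}. \tag{3}
$$

Proinov's theorem states that the first $n$ terms of any infinite sequence satisfy

$$
\|\Delta\|\gg(\log n)^{d/2}\quad\text{for infinitely many } n. \tag{4}
$$

We also use the Hlawka–Zaremba identity. Let $f$ be a finite sum of tensor products of Lipschitz functions that vanish at $1$, and let $\partial=\partial_1\cdots\partial_d$. Since $f(\mathbf x)=(-1)^d\int_{\mathbf y\ge\mathbf x}\partial f$, we have

$$
\sum_{i=1}^n w_if(\mathbf x^i)-n\int f=(-1)^d\langle\Delta_{\mathbf w},\partial f\rangle. \tag{5}
$$

Each coordinate of a sample comes with a specified binary expansion. A *shape* is a vector $\mathbf a\in\mathbb N_0^d$, and $|\mathbf a|=\sum_j a_j$. A *box of shape* $\mathbf a$ is obtained by prescribing the first $a_j$ digits of coordinate $j$, for each $j$. For $0\le t\le m$, a list of $n=2^m$ samples is a *$(t,m,d)$-net* if every box with $|\mathbf a|=m-t$ contains $2^t$ samples.

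The samples are *digital* if the digit array of $\mathbf x^i$ is

$$
C\,\vec\imath\ \oplus\ \boldsymbol\sigma. \tag{6}
$$

Here $\vec\imath$ is the binary digit vector of $i-1$, the map $C$ is linear over $\mathbb F_2$, and $\oplus$ is digitwise addition modulo 2. The array $\boldsymbol\sigma$, called the *shift*, is arbitrary and may be zero.

A *digital $(t,d)$-sequence* is an infinite sequence of the form (6) whose first $2^m$ terms form a $(t,m,d)$-net for every $m\ge t$. The Sobol' sequence and the binary Niederreiter sequence are examples, with $t$ depending only on $d$ (Dick and Pillichshammer 2010).

A *linear scrambling* multiplies the digit vector of each coordinate by a unit lower triangular matrix. It permutes the boxes of each shape, so it preserves the net property.

## 3 Walsh Formulation

Section 3.1 bounds the discrepancy by a sum over certain pairs of Walsh indices. Section 3.2 provides the estimates needed to count those pairs.

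### 3.1 Expansion of the Objective Function

An *index* is a tuple $\mathbf k=(k_1,\dots,k_d)$ of finite subsets of $\{1,2,\dots\}$. The indices form a group $\mathcal K$ under coordinatewise symmetric difference, which we write as $+$. If $x_{j,a}$ is digit $a$ of coordinate $j$, the Walsh function with index $\mathbf k$ is

$$
W_{\mathbf k}(\mathbf x)=\prod_{j=1}^d\prod_{a\in k_j}(-1)^{x_{j,a}}.
$$

We attach three objects to an index.

- Its *shape* $\rho(\mathbf k)$ has entries $\rho_j(\mathbf k)=\max k_j$, where $\max\emptyset=0$.
- Its *degree* is $|\mathbf k|=|\rho(\mathbf k)|$.
- Its *stem* $\mathbf k'$ is obtained by deleting the largest element of every nonempty $k_j$.

An index is determined by its stem and its shape. The indices with $\rho(\mathbf k)\le\mathbf a$ form a subgroup $V_{\mathbf a}$ of order $2^{|\mathbf a|}$, and

$$
\sum_{\mathbf k\in V_{\mathbf a}}W_{\mathbf k}(\mathbf x)W_{\mathbf k}(\mathbf y)
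=2^{|\mathbf a|}\,\mathbb I(\mathbf x,\mathbf y\text{ share a box of shape }\mathbf a). \tag{7}
$$

Put $J_{\mathbf k}(\mathbf y)=\int_{[\mathbf 0,\mathbf y]}W_{\mathbf k}$, so that $|J_{\mathbf k}|\le2^{-|\mathbf k|}$. By (7), the sum of $W_{\mathbf k}(\mathbf x)J_{\mathbf k}(\mathbf y)$ over $V_{\mathbf a}$ is the fraction of the box containing $\mathbf x$ that lies in $[\mathbf 0,\mathbf y]$. As $\min_j a_j\to\infty$, this converges to $\mathbb I(\mathbf x\le\mathbf y)$ in $L_2(\mathrm d\mathbf y)$. In this sense,

$$
\Delta=\sum_{\mathbf k\ne\mathbf 0}S_{\mathbf k}J_{\mathbf k},
\qquad S_{\mathbf k}=\sum_{i=1}^nW_{\mathbf k}(\mathbf x^i). \tag{8}
$$

**Lemma 1** *For finitely many real coefficients $c_{\mathbf k}$,*

$$
\Big\|\sum_{\mathbf k}c_{\mathbf k}J_{\mathbf k}\Big\|^2
\le\sum_{\mathbf k,\mathbf l:\ \mathbf k'=\mathbf l'}|c_{\mathbf k}c_{\mathbf l}|\,2^{-|\mathbf k|-|\mathbf l|}. \tag{9}
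$$

*Proof* In one coordinate, with $a=\max k$, the formula of Fine (1949) reads

$$
J_k=2^{-a-1}(W_{k'}-U_k),\qquad U_k=\sum_{c\ge1}2^{-c}W_{k\cup\{a+c\}}. \tag{10}
$$

It also holds for $k=\emptyset$. Every index occurring in $U_k$ has stem $k$, so the functions $U_k$ are mutually orthogonal. Their norms are at most one.

Multiplying over the coordinates gives

$$
J_{\mathbf k}=2^{-d-|\mathbf k|}\sum_{u\subseteq\{1,\dots,d\}}(-1)^{|u|}T_{u,\mathbf k},
\qquad
T_{u,\mathbf k}(\mathbf y)=\prod_{j\in u}U_{k_j}(y_j)\prod_{j\notin u}W_{k_j'}(y_j).
$$

For each $u$ we have $|\langle T_{u,\mathbf k},T_{u,\mathbf l}\rangle|\le\mathbb I(\mathbf k'=\mathbf l')$. The triangle inequality over the $2^d$ sets $u$ yields (9). □

The right side of (9) can only grow when indices are added. We may therefore split the indices in (8) into finite classes, bound the norm of each class by Lemma 1, and add the results. The total bounds every partial sum of (8), and hence bounds $\|\Delta\|$.

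### 3.2 Counting Estimates

We begin with a standard consequence of the net property.

**Lemma 2** *For a $(t,m,d)$-net, an index $\mathbf h$, and a shape $\mathbf a$,*

$$
\sum_{\mathbf k\in\mathbf h+V_{\mathbf a}}(S_{\mathbf k}/n)^2\le2^{(|\mathbf a|-m+t)_+}. \tag{11}
$$

*In particular, $S_{\mathbf k}=0$ when $0<|\mathbf k|\le m-t$.*

*Proof* By (7), the left side is at most $n^{-2}2^{|\mathbf a|}$ times the number of ordered pairs of samples sharing a box of shape $\mathbf a$. Each such box holds at most $2^{\max(t,\,m-|\mathbf a|)}$ samples, which gives (11). For the last assertion, take $\mathbf h=\mathbf 0$ and $\mathbf a=\rho(\mathbf k)$, and note that $S_{\mathbf 0}=n$. □

The *dual* $\mathcal D$ of a digital net is the group of indices whose Walsh functions are constant on the net. By (6),

$$
S_{\mathbf k}=nW_{\mathbf k}(\boldsymbol\sigma)\,\mathbb I(\mathbf k\in\mathcal D).
$$

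We say that a subgroup of $\mathcal K$ has *strength* $q\ge0$ if it has at most $2^{(|\mathbf a|-q)_+}$ elements in each coset $\mathbf h+V_{\mathbf a}$. The dual of a digital $(t,m,d)$-net has strength $m-t$ by Lemma 2. The group $\mathcal K$ itself has strength $0$.

If $\mathbf k'=\mathbf l'$, the stems cancel in the sum $\mathbf s=\mathbf k+\mathbf l$, and

$$
s_j=\big(\{\rho_j(\mathbf k)\}\,\triangle\,\{\rho_j(\mathbf l)\}\big)\setminus\{0\}. \tag{12}
$$

Thus $s_j$ is nonempty exactly when $\rho_j(\mathbf k)\ne\rho_j(\mathbf l)$. In that case it determines these two numbers up to their order.

For an integer $\ell\ge1$, sort the shapes with $\ell\le|\mathbf a|<2\ell$ by the position of their first largest entry and by the integers $\lfloor2d^2a_j/\ell\rfloor$, $1\le j\le d$. We call the resulting $O(1)$ classes the *cells of level $\ell$*. The next lemma is the main observation of this paper.

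**Lemma 3** *Let $\mathcal E$ be a nonempty subset of a group of strength $q$, with all its shapes in one cell of level $\ell$. Suppose that $z=\min_{\mathbf k\in\mathcal E}|\mathbf k|-q\ge1$. Then the sums $\mathbf k+\mathbf l$ with $\mathbf k,\mathbf l\in\mathcal E$ and $\mathbf k'=\mathbf l'$ take at most*

$$
4\ell^2\,2^{z-z/(4d)} \tag{13}
$$

*distinct values.*

*Proof* Relabel the coordinates so that the first entry of the shapes in the cell is largest. Let $\mathbf a$ be the shape of an element of $\mathcal E$ of minimal degree. Then $|\mathbf a|=q+z$ and $a_1\ge\ell/d$.

Set $A_1=0$ and $A_j=\max_{\mathbf k\in\mathcal E}\rho_j(\mathbf k)$ for $j\ge2$. The definition of a cell gives $A_j\le a_j+\ell/(2d^2)$. Since $z\le|\mathbf a|<2\ell$,

$$
|\mathbf A|\le q+z-\frac{\ell}{d}+\frac{\ell}{2d}\le q+z-\frac{z}{4d}.
$$

By (12), the first component $s_1$ of a sum $\mathbf s$ takes at most $4\ell^2$ values. Once it is fixed, $\mathbf s$ is an element of the group lying in the coset $(s_1,\emptyset,\dots,\emptyset)+V_{\mathbf A}$. There are at most $2^{z-z/(4d)}$ such elements. □

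The last estimate does not require digital structure. Define the *gap* of a nonzero index by

$$
g(\mathbf k)=\max_j\big(\rho_j(\mathbf k)-\rho_j(\mathbf k')\big),
$$

so that $1\le g(\mathbf k)\le|\mathbf k|$.

**Lemma 4** *Consider a $(t,m,d)$-net with $d\ge2$. Let $z,G\ge1$ be integers and $\ell=m-t+z$. Then*

$$
\sum_{|\mathbf k|=\ell,\ g(\mathbf k)\ge G}(S_{\mathbf k}/n)^2\ll2^z\ell^{d-1}G^{2-d}. \tag{14}
$$

*Proof* We may assume $G\le\ell$, since otherwise the sum is empty. At the cost of a factor $d$, we may also assume that the gap is attained in the first coordinate.

Classify the indices by $a=\rho_1(\mathbf k)$ and by the integers $\lfloor d\rho_j(\mathbf k)/G\rfloor$, $2\le j\le d$. Because the degree is fixed, the last of these integers has $O(1)$ possible values once the other data are given. There are thus $O(\ell(\ell/G)^{d-2})$ classes.

For one class, put $A_1=a-G$, and for $j\ge2$ let $A_j$ be the largest value of $\rho_j$ on the class. The class lies in $(\{a\},\emptyset,\dots,\emptyset)+V_{\mathbf A}$, and $|\mathbf A|\le\ell-G+(d-1)G/d\le\ell$. By Lemma 2, it contributes at most $2^z$. □

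## 4 Convergence with Equal Weights

We now bound the discrepancy of digital nets and digital sequences, and draw the consequences for $r$. The section ends with nets that need not be digital.

**Theorem 1** *Let $d\ge3$ and $m\ge1$. Every digital $(t,m,d)$-net in base 2 satisfies*

$$
\|\Delta\|\ll2^t\,m^{(d-1)/2}. \tag{15}
$$

*Consequently $r\gg2^{-t}$, and this remains true if arbitrary real weights are allowed in (2).*

*Proof* Only nonzero dual indices contribute to (8). Their degrees have the form $\ell=m-t+z$ with $z\ge1$. Fix $z$ and a cell of level $\ell$, and let $\mathcal E$ be the set of dual indices of degree $\ell$ with shape in that cell. Since $\mathcal D$ has strength $m-t$, at most $2^z$ elements of $\mathcal E$ have any given shape.

We count the pairs $\mathbf k,\mathbf l\in\mathcal E$ with $\mathbf k'=\mathbf l'$. At most $(\ell+1)^{d-1}2^z$ of them have $\mathbf k=\mathbf l$.

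For the others, fix the sum $\mathbf s=\mathbf k+\mathbf l$. The shapes of $\mathbf k$ and $\mathbf l$ are distinct and have the same total $\ell$, so they differ in at least two coordinates. Hence $\mathbf s$ has at least two nonempty components. Select two of them. By (12), there are at most four possibilities for the corresponding two entries of $\rho(\mathbf k)$.

The remaining $d-2$ entries have a prescribed total. Since $d\ge3$, they have at most $(\ell+1)^{d-3}$ possible values. As $\mathbf l=\mathbf k+\mathbf s$, each $\mathbf s$ arises from at most $4(\ell+1)^{d-3}2^z$ pairs.

By Lemma 3, the total number of pairs is therefore $O(\ell^{d-1}2^{2z-z/(4d)})$. On $\mathcal E$ we have $|S_{\mathbf k}|2^{-|\mathbf k|}=2^{t-z}$, so Lemma 1 gives

$$
\Big\|\sum_{\mathbf k\in\mathcal E}S_{\mathbf k}J_{\mathbf k}\Big\|
\ll2^t(m+z)^{(d-1)/2}\,2^{-z/(8d)}.
$$

Summing over the $O(1)$ cells and over $z\ge1$ proves (15). The bound on $r$ follows from (3). □

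The proof shows where the dimension enters. For bounded $z$, there are $O(m^{d-1})$ diagonal pairs and $O(m^{\max(2,\,d-1)})$ other pairs. The second bound exceeds the first in the plane, but not for $d\ge3$.

**Theorem 2** *Let $d\ge2$. For every $n\ge2$, the first $n$ terms of any digital $(t,d)$-sequence in base 2 satisfy*

$$
\|\Delta\|\ll2^t(\log n)^{d/2}. \tag{16}
$$

*Proof* Put $\mathcal G_0=\mathcal K$, and for $q\ge1$ let $\mathcal G_q$ be the dual of the first $2^{t+q}$ terms. These groups decrease with $q$, and $\mathcal G_q$ has strength $q$. For $\mathbf k\ne\mathbf 0$, let $v(\mathbf k)$ be the largest $q$ with $\mathbf k\in\mathcal G_q$. Lemma 2 gives $v(\mathbf k)<|\mathbf k|$. Because the groups are nested,

$$
v(\mathbf k+\mathbf l)=\min\{v(\mathbf k),v(\mathbf l)\}
\quad\text{whenever } v(\mathbf k)\ne v(\mathbf l). \tag{17}
$$

Cut the sequence into consecutive blocks of $2^{t+v(\mathbf k)+1}$ terms. Each block is a digital shift of the first, so $W_{\mathbf k}$ sums to zero over it. A partial sum within a block is at most half the block length in absolute value. Thus

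$$
|S_{\mathbf k}|\le\min\{2^{t+v(\mathbf k)},\,n\}. \tag{18}
$$

Fix $z\ge1$, a level $\ell\in\{1,2,4,\dots\}$, and a cell of level $\ell$. Let $\mathcal E$ consist of the indices with shape in that cell and $|\mathbf k|-v(\mathbf k)=z$. These classes partition the nonzero indices. A nonempty class lies in $\mathcal G_q$ with $q=\min_{\mathcal E}|\mathbf k|-z$, so Lemma 3 applies. Its elements of shape $\mathbf a$ lie in $\mathcal G_{|\mathbf a|-z}\cap V_{\mathbf a}$, so there are at most $2^z$ of them.

We again count pairs in $\mathcal E$ with equal stems. There are $O(\ell^d2^z)$ diagonal pairs. For the others, fix $\mathbf s=\mathbf k+\mathbf l\ne\mathbf 0$. We claim that $\rho(\mathbf k)$ then has $O(\ell^{d-2})$ possible values.

If $\mathbf s$ has at least two nonempty components, the claim follows from (12). Suppose instead that only $s_j$ is nonempty. Choose one of the two possibilities for the ordered pair $(\rho_j(\mathbf k),\rho_j(\mathbf l))$. This determines the nonzero number

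$$
|\mathbf k|-|\mathbf l|=v(\mathbf k)-v(\mathbf l).
$$

By (17), we also know $\min\{|\mathbf k|,|\mathbf l|\}=v(\mathbf s)+z$. Both $\rho_j(\mathbf k)$ and $|\mathbf k|$ are therefore determined. Since $d\ge2$, the claim follows.

By Lemma 3, the number of pairs is $O(\ell^d2^{2z-z/(4d)})$. Let $\theta=1/(16d)$. On $\mathcal E$, Equation (18) gives

$$
|S_{\mathbf k}|2^{-|\mathbf k|}\le\min\{2^{t-z},n2^{-\ell}\}
\le2^t\,2^{-(1-\theta)z}\min\{1,n2^{-\ell}\}^{\theta}.
$$

Lemma 1 now bounds the norm of the class by a constant times

$$
2^t\,2^{-\theta z}\,\ell^{d/2}\min\{1,n2^{-\ell}\}^{\theta}.
$$

The sum over $z$ converges. The dyadic levels $\ell\le2\log_2n$ contribute $O(2^t(\log n)^{d/2})$. At the remaining levels $n2^{-\ell}\le2^{-\ell/2}$, so they contribute $O(2^t)$. □

By (4), the order in (16) cannot be improved for any sequence. The two theorems also determine the order of the optimized discrepancy at every sample size.

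**Corollary 1** *Let $d\ge3$. For every $n\ge2$, the first $n$ terms of a digital $(t,d)$-sequence in base 2 satisfy*

$$
\|\Delta_{\hat{\mathbf w}}\|\asymp_t(\log n)^{(d-1)/2},
\qquad r\gg_t(\log n)^{-1/2}.
$$

*Moreover, $r\asymp_t(\log n)^{-1/2}$ for infinitely many $n$, while $r\asymp_t1$ when $n$ is a power of two.*

*Proof* Let $2^m\le n<2^{m+1}$. Since $\|\Delta\|\le n$, the cases $m<t$ affect only the constants. For $m\ge t$, give weight $n/2^m$ to the first $2^m$ terms and weight zero to the rest. These weights are feasible, so Theorem 1 gives the upper bound on $\|\Delta_{\hat{\mathbf w}}\|$. The lower bound is (3). The statements about $r$ follow from (16), (4), and (15), respectively. □

**Theorem 3** *Let $d\ge2$ and $m\ge1$. Every $(t,m,d)$-net in base 2, digital or not, satisfies*

$$
\|\Delta\|\ll2^t\,m^{d/2},\qquad r\gg2^{-t}m^{-1/2}. \tag{19}
$$

*Proof* Fix $\ell=m-t+z$ with $z\ge1$, and fix $G\in\{1,2,4,\dots\}$ with $G\le\ell$. Let $\mathcal E$ be the set of indices with $|\mathbf k|=\ell$ and $G\le g(\mathbf k)<2G$. At most $(2G)^{d-1}$ of them share any given stem. Lemma 1, the Cauchy–Schwarz inequality, and Lemma 4 give

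$$
\Big\|\sum_{\mathbf k\in\mathcal E}S_{\mathbf k}J_{\mathbf k}\Big\|^2
\le(2G)^{d-1}4^{t-z}\sum_{\mathbf k\in\mathcal E}(S_{\mathbf k}/n)^2
\ll4^t2^{-z}\ell^{d-1}G.
$$

Take square roots and sum first over $G$ and then over $z$. The bound on $r$ follows from (3). □

## 5 The Optimization Statement on Randomized Nets

Theorem 1 leaves room for a constant gain. This section shows that the gain disappears in the limit when the net is randomly shifted. Throughout the section, $d\ge3$ and $t$ are fixed, constants may depend on both, and $L=m^{d-1}$. By (3) and (15),

$$
\|\Delta_{\hat{\mathbf w}}\|^2\asymp\|\Delta\|^2\asymp L. \tag{20}
$$

### 5.1 Spread of the Optimal Weights

We first show that the optimal weights cannot concentrate on a small fraction of the samples.

**Lemma 5** *Fix $0<\eta<1/2$ and let $Q=(\eta,1-\eta)^d$. As $m\to\infty$, uniformly over digital $(t,m,d)$-nets and their shifts,*

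$$
\frac1n\sum_{\mathbf x^i\notin Q}\hat w_i\le2d\eta+o(1),
\qquad
\frac1n\sum_{\mathbf x^i\in Q}\hat w_i^2\ll_\eta1. \tag{21}
$$

*Proof* By (20), $\|\Delta_{\hat{\mathbf w}}\|/n\to0$. Along any sequence of nets with $m\to\infty$, every weak limit of the probability measures $n^{-1}\sum_i\hat w_i\delta_{\mathbf x^i}$ therefore has distribution function $y_1\cdots y_d$ almost everywhere, and so is uniform. The portmanteau theorem gives the first assertion.

For the second, consider the shapes with $|\mathbf a|=m$ and $2^{-a_j}\le\eta/2$ for all $j$. For large $m$, their number is of order $L$. For $\mathbf u\in Q^*=[\eta/2,1-\eta/2]^d$, let

$$
f_{\mathbf a,\mathbf u}(\mathbf x)=\prod_{j=1}^d\big(1-2^{a_j}|x_j-u_j|\big)_+.
$$

This function is supported in the cube and has integral $1/n$. By (5),

$$
\sum_i\hat w_if_{\mathbf a,\mathbf u}(\mathbf x^i)
=1+(-1)^d\langle\Delta_{\hat{\mathbf w}},\partial f_{\mathbf a,\mathbf u}\rangle.
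$$

Extend $\Delta_{\hat{\mathbf w}}$ by zero outside the cube. As a function of $\mathbf u$, the inner product is its convolution with a kernel whose Fourier transform is

$$
O\Big(\prod_j\min\{2^{-a_j}|\xi_j|,\ 2^{a_j}/|\xi_j|\}\Big).
$$

The squares of these bounds, summed over all $\mathbf a$, are bounded uniformly in $\boldsymbol\xi$. Plancherel's theorem and (20) give

$$
\sum_{\mathbf a}\int_{Q^*}\Big(\sum_i\hat w_if_{\mathbf a,\mathbf u}(\mathbf x^i)\Big)^2\mathrm d\mathbf u
\ll L+\|\Delta_{\hat{\mathbf w}}\|^2\ll L.
$$

The weights are non-negative, so the cross terms on the left may be dropped. Each integral is then at least $(2/3)^dn^{-1}\sum_{\mathbf x^i\in Q}\hat w_i^2$. Dividing by the number of shapes completes the proof. □

### 5.2 Limit of the Ratio

**Theorem 4** *Fix $d\ge3$ and $t$. Consider a digital $(t,m,d)$-net in base 2 whose shift $\boldsymbol\sigma$ has independent uniform digits. Then*

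$$
\lim_{m\to\infty}\mathbb E[1-r^2]=0, \tag{22}
$$

*uniformly in the linear map $C$. The same holds if an independent random linear scrambling is applied before the shift.*

*Proof* Fix an integer $G\ge2$. Call a dual index *regular* if

$$
|\mathbf k|\le m-t+G,\qquad g(\mathbf k)<G,\qquad \rho_j(\mathbf k)>G\ \text{ for all } j.
$$

There are $O_G(L)$ regular indices. Write $\Delta=\Gamma+R$, where $\Gamma$ is the part of (8) with regular indices, and put $H=\Delta-\Delta_{\hat{\mathbf w}}$. Then

$$
\|\Delta\|^2-\|\Delta_{\hat{\mathbf w}}\|^2
=2\langle\Delta,H\rangle-\|H\|^2
\le\|R\|^2+2\langle\Gamma,H\rangle. \tag{23}
$$

We first bound $R$. The random signs $W_{\mathbf k}(\boldsymbol\sigma)$ are orthonormal. By Fatou's lemma, $\mathbb E\|R\|^2$ is at most the sum of $n^24^{-|\mathbf k|}$ over the nonzero dual indices that are not regular.

At degree $\ell=m-t+z$, each term equals $4^{t-z}$. There are $O(2^z\ell^{d-1})$ dual indices of this degree. Of these, $O(2^z\ell^{d-1}G^{2-d})$ have gap at least $G$, by Lemma 4, and $O(2^zG\ell^{d-2})$ have some $\rho_j\le G$. We use the first count for $z>G$ and the other two for $z\le G$. Since $d\ge3$,

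$$
\mathbb E\|R\|^2\ll L\Big(\frac1G+\frac Gm\Big). \tag{24}
$$

We turn to the last term of (23). For regular $\mathbf k$, define

$$
Y_{\mathbf k}(\mathbf x)=4^{|\mathbf k|}W_{\mathbf k}(\mathbf x)\int_{\mathbf y\ge\mathbf x}J_{\mathbf k}(\mathbf y)\,\mathrm d\mathbf y,
\qquad
Z=\frac1L\sum_{\mathbf k\text{ regular}}n^24^{-|\mathbf k|}\Big(Y_{\mathbf k}-\int Y_{\mathbf k}\Big).
$$

The function $Z$ does not depend on the shift. For dual indices, $W_{\mathbf k}(\boldsymbol\sigma)=W_{\mathbf k}(\mathbf x^i)$. Also $H=\sum_i(1-\hat w_i)\mathbb I(\mathbf x^i\le\cdot\,)$ and $\sum_i(1-\hat w_i)=0$. It follows that

$$
\frac{\langle\Gamma,H\rangle}{L}=\frac1n\sum_{i=1}^n(1-\hat w_i)Z(\mathbf x^i). \tag{25}
$$

We claim that

$$
\sup|Z|\ll_G1,\qquad \int Z^2\ll_G m^{-1/2}. \tag{26}
$$

Consider one component $k$ of a regular index. Its two largest elements satisfy $a>b>a-G$. On each dyadic interval of length $2^{1-b}$, we have $W_k=\epsilon W_{\{b,a\}}$ and $J_k=\epsilon J_{\{b,a\}}$ with the same constant sign $\epsilon$. The function $J_{\{b,a\}}$ has period $2^{1-b}$, has mean zero, and is bounded by $2^{-a}$. The corresponding factor of $Y_{\mathbf k}$ therefore equals

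$$
4^aW_{\{b,a\}}(x)\int_x^1J_{\{b,a\}}(y)\,\mathrm dy.
$$

This factor is bounded by $2^{a-b+1}\le2^G$ and does not depend on the first $b-1$ digits of $x$. With $B=\lceil\sqrt m\,\rceil$, altering the digits after position $a+B$ changes it by at most $2^{-B}$.

Thus $Y_{\mathbf k}$ is $O_G(1)$, and it is within $O_G(2^{-B})$ of a function of the digits $x_{j,c}$ with $\rho_j(\mathbf k)-G\le c\le\rho_j(\mathbf k)+B$. The digits of a uniform point are independent. Hence $Y_{\mathbf k}$ and $Y_{\mathbf l}$ have covariance $O_G(2^{-B})$ if their shapes differ by more than $B+G$ in every coordinate. For a given $\mathbf k$, only $O_G(Bm^{d-2})$ regular indices $\mathbf l$ fail this condition. The coefficients $n^24^{-|\mathbf k|}$ are at most $4^t$, so $\sup|Z|\ll_G1$ and $\int Z^2\ll_G2^{-B}+B/m$. This proves (26).

By Lemma 5 and the Cauchy–Schwarz inequality, the absolute value of (25) is at most

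$$
O_\eta(1)\Big(\frac1n\sum_iZ(\mathbf x^i)^2\Big)^{1/2}+(2d\eta+o(1))\sup|Z|.
$$

Each $\mathbf x^i$ is uniformly distributed, so the first term tends to zero in expectation by (26). Letting $m\to\infty$ and then $\eta\to0$ shows that $\mathbb E|\langle\Gamma,H\rangle|=o(L)$ for each fixed $G$.

Equations (20), (23), and (24) now give $\limsup_m\mathbb E[1-r^2]\ll1/G$. Since $G$ is arbitrary and every estimate is uniform in $C$, this proves (22). The last assertion follows by conditioning on the scrambling. □

## 6 Planar Examples

By Theorem 3, the discrepancy of a planar net exceeds Roth's order by at most a factor $O_t(\sqrt m)$. We present two digital $(0,m,2)$-nets that have this full excess. Weights remove it from the first and cannot remove it from the second.

### 6.1 A Net That Weights Repair

The Hammersley net consists of the points with binary expansions $(0.\xi_1\dots\xi_m,\ 0.\xi_m\dots\xi_1)$. It is classical that its excess discrepancy lies in the mean of $\Delta$. This mean can be cancelled by moving a small amount of mass.

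**Theorem 5** *For the Hammersley net, $\|\Delta_{\hat{\mathbf w}}\|\asymp\sqrt m$ and $r\asymp m^{-1/2}$.*

*Proof* Halton and Zaremba (1969) showed that $\|\Delta\|^2=m^2/64+O(m)$. Averaging over the digits gives

$$
\int\Delta=\sum_i(1-x_1^i)(1-x_2^i)-\frac n4=\frac m8+\frac12+2^{-m-2}.
$$

With $M=\lfloor m/8\rfloor$, it follows that $\|\Delta-M\|^2\ll m$.

Let $c=\lfloor m/4\rfloor$. The square $[0,2^{-c})^2$ contains $2^{m-2c}\ge M$ samples. Give $M$ of them weight zero, give the sample $(1-1/n,1-1/n)$ weight $M+1$, and leave the other weights equal to one.

These weights are feasible. The difference $\Delta_{\mathbf w}-(\Delta-M)$ is bounded by $2M$ and vanishes outside a set of area at most $2^{1-c}+n^{-2}$. Hence $\|\Delta_{\mathbf w}\|\ll\sqrt m$. The matching lower bound is (3). □

### 6.2 A Net That No Weights Repair

For $m\ge15$, let $a=\lceil2m/5\rceil$ and $b=m-2a$, so that $m/5-2\le b\le a/2$. In each coordinate of the Hammersley net, add digit $a$ modulo 2 to each of the digits $a+1,\dots,a+b$. This is a linear scrambling, so the result is a digital $(0,m,2)$-net. We call it the *folded net*.

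Larcher and Pillichshammer (2001) found a planar digital net that symmetrization does not repair. The next theorem gives the analogous obstruction for reweighting. Its proof uses a function of two variables that agrees on the net with a function of one variable. Aliasing of this kind also underlies the lower bounds for lattice sampling of Byrenheid et al. (2017).

**Theorem 6** *For the folded net and all sufficiently large $m$,*

$$
\inf_{\mathbf w\in\mathbb R^n}\|\Delta_{\mathbf w}\|\asymp\|\Delta\|\asymp m. \tag{27}
$$

*Proof* The upper bound is Theorem 3. For the lower bound, consider the triangular wave

$$
\Lambda=\sum_{c\ge1}2^{-c}W_{\{a,a+c\}}=1-2^{a+1}J_{\{a\}},
$$

where the second form comes from (10). It is Lipschitz, with $|\Lambda|\le1$ and $|\Lambda'|=2^{a+1}$ almost everywhere. It has mean zero on every dyadic interval of length $2^{-a}$.

For $x\in[0,1)$ and $1\le c\le b$, put $\epsilon_c(x)=W_{\{a,a+c\}}(x)$, and define

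$$
\Theta(x)=\Big(\sum_{c=1}^b2^{-c}\epsilon_c(x)\Big)\Big(\sum_{c=1}^b2^{-c}\epsilon_{b+1-c}(x)\Big).
$$

This function is bounded by one and is constant on dyadic intervals of length $2^{-a-b}$. On each dyadic interval of length $2^{-a}$, the $\epsilon_c$ are independent uniform signs. The mean of $\Theta$ there is thus $b\,2^{-b-1}$.

Let $(x,y)$ be the point of the folded net that comes from the Hammersley digits $\xi_1,\dots,\xi_m$. For $1\le c\le b$, the construction gives

$$
\epsilon_c(x)=(-1)^{\xi_{a+c}},\qquad
\epsilon_c(y)=(-1)^{\xi_{a+b+1-c}}=\epsilon_{b+1-c}(x).
$$

Consequently, at every point of the net,

$$
\Lambda(x)\Lambda(y)=\Theta(x)+O(2^{-b}). \tag{28}
$$

The first coordinates of the net are $0,1/n,\dots,1-1/n$, each occurring once. Let $P$ be continuous and linear between consecutive multiples of $1/n$, with $P(1)=0$ and $P(x)=\Lambda(x)\Lambda(y)$ at each net point $(x,y)$.

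By (28), the increments of $P$ are $O(2^{-b})$, except possibly at the last step in each dyadic interval of length $2^{-a-b}$. The exceptional increments are at most $2$. Since $n=2^{2a+b}$ and $2b\le a$,

$$
\int_0^1P'(x)^2\,\mathrm dx\ll n\big(n4^{-b}+2^{a+b}\big)=2^{4a}+2^{3a+2b}\ll2^{4a}. \tag{29}
$$

Moreover, $|P|\le1$, and $P=\Theta+O(2^{-b})$ outside the exceptional steps, whose total length is $2^{-a}$.

Now set

$$
f(x,y)=(1-x)(1-y)\big(P(x)-\Lambda(x)\Lambda(y)\big).
$$

This function vanishes on the net, and $\|\partial f\|\ll2^{2a}$ by (29). The factor $1-x$ varies by $2^{-a}$ on each dyadic interval of that length. The local means found above therefore give

$$
\int_0^1(1-x)\Lambda(x)\,\mathrm dx=O(2^{-a}),\qquad
\int_0^1(1-x)P(x)\,\mathrm dx=b\,2^{-b-2}+O(2^{-b}).
$$

Hence $\int f=2^{-b}(b/8+O(1))$. For any real weights and large $m$, Equation (5) yields

$$
\|\Delta_{\mathbf w}\|\ge\frac{n\left|\int f\right|}{\|\partial f\|}\gg b\gg m. \qquad\square
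$$

The folded net also supplies an example requested by Kritzinger and Pillichshammer (2021), namely a digital $(0,m,2)$-net whose extreme $L_2$–norm discrepancy is not of the optimal order $\sqrt m$. That discrepancy is taken over all axis-parallel rectangles. In unnormalized form, it equals the distance from $\Delta$ to the sums of functions of one variable. The function $W_{(\{a\},\{a\})}$ is orthogonal to those sums. Applying (5) to $(1-\Lambda(x))(1-\Lambda(y))$, and using (28) and the fact that the sample means of $\Lambda(x)$ and $\Lambda(y)$ are $O(2^{-b})$, gives $\langle\Delta,W_{(\{a\},\{a\})}\rangle=b/8+O(1)$. The extreme discrepancy is therefore at least of order $m$.

## 7 Conclusion

For binary digital nets with bounded $t$ in dimension at least three, optimal importance weights gain at most a constant factor because equal weights already attain the best possible order. After a random digital shift, the relative gain tends to zero. The same counting argument shows that the unmodified Sobol' sequence has $L_2$–norm discrepancy of the optimal order for sequences in every dimension at least two. In the plane, an excess factor of order $\sqrt{\log n}$ can occur, and whether weights remove it depends on the net.

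These results are asymptotic in $n$, with constants that depend on $d$ and $t$, so they do not rule out useful gains at moderate sample sizes. For non-digital nets with $d\ge3$, a factor $\sqrt m$ remains between (3) and Theorem 3. We have not treated other bases, nested scrambling, or the $L_p$–norm for $p>2$, and the sharp rate in Theorem 4 remains to be determined.
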